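# Beyond the Best Group Rank Statistic: The Exact Information in a Family of Quartile Tables

Claude

*Autonomous unpublished manuscript*

*Abstract.* How much do quartile tables say about a shift? Each hypothesized shift between two samples gives a $4\times2$ table of pooled quartile by group. Small, Gastwirth, Krieger and Rosenbaum proved that the generalized method of moments (GMM), applied to this family of tables, asymptotically matches the best group rank statistic. We replace that benchmark by the best possible one. For every allocation ratio, and every density with finite Fisher information and no interior zeros, we find the exact information bound for the family of tables. We also construct a statistic that attains it without knowledge of the density. When the allocation is no more extreme than three to one, the new statistic strictly improves on GMM unless GMM is already fully efficient. With balanced samples and a symmetric density, it is as efficient as the best use of the raw data.

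## 1. INTRODUCTION: A BENCHMARK AND A WAY PAST IT

### 1.1 How Much Is in the Tables?

Small, Gastwirth, Krieger and Rosenbaum (2006), hereafter SGKR, gave two methods the same summary of two samples. For every hypothesized shift, the summary records the table that classifies the adjusted responses by group and by pooled quartile. One method was a group rank statistic with fixed scores (Gastwirth, 1966), and the other was Hansen's (1982) GMM. Their Theorem A.2 shows that GMM asymptotically matches the group rank statistic with the best scores. Can a method that sees only these tables do better?

Earlier work might suggest that it cannot. GMM is efficient for a given set of moment conditions (Chamberlain, 1987), and later methods for discontinuous moments aim at the same first-order variance (Parente and Smith, 2011; de Castro, Galvao, Kaplan and Liu, 2019). The Fisher information of a grouped observation is also the classical benchmark for estimating a shift from grouped data (Bhattacharya, 1967). Full efficiency is known to be attainable (Stein, 1956; Beran, 1974; Athey, Bickel, Chen, Imbens and Pollmann, 2023), but by methods that use the raw observations. We know of no earlier calculation of the information in the whole family of tables.

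Write $I$ for the Fisher information of the density and $I_{\rm gmm}$ for the part of it that GMM recovers. We obtain three results, stated formally as Theorem A.2 below.

1. A statistic computed from the same tables has a chi-square limit like that of GMM, with $I_{\rm gmm}$ replaced by a quantity $I_{\rm tab}$ defined in (5).
2. No regular estimator or test statistic computed from the tables does better.
3. Apart from identified exceptional cases, $I_{\rm tab}>I_{\rm gmm}$. For balanced samples from a symmetric density, $I_{\rm tab}=I$.

Section 2 describes what the tables reveal. Section 3 gives the bound and the statistic. The proofs are in the Appendix.

### 1.2 A Motivating Example: Means from Median Tables

Take controls $X_1,\dots,X_n$ and equally many treated responses $Y_1,\dots,Y_n$. Subtract $\Delta_0$ from the $Y$'s and count how many fall in the lower half of the pooled sample. As $\Delta_0$ increases, this count jumps at the points
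$$Y_{(s)}-X_{(n+1-s)},\qquad s=1,\dots,n.$$
The average of these points is $\bar Y-\bar X$. For Normal data, then, the tables yield a fully efficient estimate, whereas GMM has efficiency 0.86. GMM asymptotically uses only the tables near the true shift, and the tables at plainly false shifts are informative too.

## 2. WHAT THE TABLES REVEAL

### 2.1 A List of Differences

Let $X_1,\dots,X_m,Y_1-\Delta,\dots,Y_n-\Delta$ be independent with distribution $F$. Put $N=m+n$, suppose $n/N\to\lambda\in(0,1)$, and write $\gamma=\lambda(1-\lambda)$.

Throughout, $F$ has an absolutely continuous density $f$ with finite Fisher information $I$, and $\{f>0\}$ is an interval. The last condition replaces SGKR's assumption that $F$ is strictly increasing. It allows bounded support but excludes interior zeros.

Write $H^1$ for the absolutely continuous functions with square integrable derivative. Set $g(u)=f\{F^{-1}(u)\}$, with $g(0)=g(1)=0$. Then $g\in H^1[0,1]$ is positive on $(0,1)$, the score function is $\varphi=-g'$, and
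$$I=\int_0^1\varphi^2,\qquad I_{\rm gmm}=4\sum_{j=1}^4\Big\{g\Big(\frac j4\Big)-g\Big(\frac{j-1}4\Big)\Big\}^2 .$$

Let $q_j=\lceil jN/4\rceil$. The table at $\Delta_0$ records, for $j=1,2,3$, the number of $Y$'s among the $q_j$ smallest of the values $X_i$ and $Y_k-\Delta_0$. In the absence of ties, that number is at least $s$ exactly when $Y_{(s)}-\Delta_0<X_{(q_j+1-s)}$; compare Bauer (1972). The family of tables is therefore equivalent to the list
$$Y_{(s)}-X_{(q_j+1-s)},\qquad j=1,2,3, \tag{1}$$
over all $s$ for which both order statistics exist. A statistic is *table-based* if it is a measurable function of this list. Exchanging the samples only changes the signs in (1), so we take $\lambda\le1/2$.

### 2.2 Columns of Four

On the circle $\mathbb T=\mathbb R/\frac14\mathbb Z$, place $Y_{(s)}$ at $s/N$ and $X_{(k)}$ at $-k/N$. The two terms of each difference (1) are then within $2/N$ of each other. In the limit, quantile level $u$ of the two samples lies over
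$$y(u)=\lambda u,\qquad x(u)=-(1-\lambda)u\pmod{1/4}.$$
The extremes of both samples lie over $0$ and $\lambda$, which we call the *ends*. Exactly four levels lie over each other point. Define the open arcs
$$\mathcal A_1=\big((\lambda-\tfrac14)_+,\ \min(\lambda,\tfrac14)\big),\qquad \mathcal A_2=\big(0,(\lambda-\tfrac14)_+\big),\qquad \mathcal A=\mathcal A_1\cup\mathcal A_2 .$$
One arc may be empty. For $c/N\in\mathcal A$, away from the ends, define *column* $c$ by
$$\mathbf W_c=\begin{cases}(Y_{(c)},X_{(q_1+1-c)},X_{(q_2+1-c)},X_{(q_3+1-c)})^T,&c/N\in\mathcal A_1,\\ (Y_{(c)},X_{(q_1+1-c)},X_{(q_2+1-c)},Y_{(c+q_2-q_1)})^T,&c/N\in\mathcal A_2.\end{cases}$$
The list (1) determines each column up to a common translation of its four entries.

Away from the ends, the list contains nothing else, with one exception. The quantity $q_3-2q_2+q_1$ equals $1$ if $N\equiv2\pmod4$ and $0$ otherwise. So when $N\equiv2\pmod4$, the differences with $j=3$ link consecutive columns over $\mathcal A_2$. All limits are taken either with $N\equiv2\pmod 4$ throughout, the *linked case*, or with $N\not\equiv2\pmod 4$ throughout.

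### 2.3 Information in the Spacings

The tables determine $\mathbf D_c=N(\mathbf W_{c+1}-\mathbf W_c)$ up to a multiple of $\mathbf 1=(1,1,1,1)^T$. For $c/N$ near $a$, this vector behaves like
$$\mathbf D=(\tau_1/r_1,\dots,\tau_4/r_4)^T,$$
where the $\tau_i$ are independent standard exponentials. The signed rates $\mathbf r=\mathbf r(a)$ are $\lambda g(u)$ for a $Y$ level $u$ over $a$, and $-(1-\lambda)g(u)$ for an $X$ level.

In this exponential model, let $e$ be $D_1$ minus its conditional mean given the differences $D_i-D_j$. Write $D^+$ for the smallest positive entry, $D^-$ for the largest negative entry, and $\rho=\sum r_i$. Then
$$e(\mathbf D,\mathbf r)=\int_{D^-}^{D^+}w\exp(\rho w)\,dw\Big/\int_{D^-}^{D^+}\exp(\rho w)\,dw. \tag{2}$$
Define
$$v(\mathbf r)=E(e^2),\qquad J(\mathbf r)=\frac1{v(\mathbf r)}-|\mathbf r|^2, \tag{3}$$
$$\zeta(\mathbf D,\mathbf r)=\frac1J\Big\{\sum_i r_i(r_iD_i-1)-\frac ev\Big\}. \tag{4}$$
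Lemma A.1 shows that $J>0$, and that $\zeta$ has mean zero and variance $1/J$.

Adding $w\mathbf 1$ to $\mathbf D$, without changing any signs, adds $w$ to $e$ and $-w$ to $\zeta$. Hence, for any proposed rates, $\mathbf D+\zeta\mathbf 1$ is a function of the differences alone. This allows the missing translation to be imputed.

Write $J(a)=J\{\mathbf r(a)\}$. In the linked case $\mathbf D_c$ itself is known over $\mathcal A_2$, and there we set $\zeta=0$ and $J=\infty$.

## 3. THE BOUND AND A STATISTIC THAT ATTAINS IT

### 3.1 The Bound

Call $t\in H^1(\mathbb T)$ and $t_X\in H^1[0,1]$ an *admissible pair* if $t_X(u)=t\{x(u)\}$ whenever $x(u)\in\mathcal A$. For $\lambda\ge1/4$ this just means $t_X=t\circ x$. With $t_Y=t\circ y$, define
$$I_{\rm tab}=\inf\Big[\int_0^1\big[\{g\,(1+t_X-t_Y)\}'\big]^2du+\frac1\gamma\int_{\mathcal A}J(a)\,t'(a)^2\,da\Big], \tag{5}$$
where the infimum is over admissible pairs. On an arc where $J=\infty$, the function $t$ must be constant and contributes zero.

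The function $t$ describes a translation of the columns, which leaves the tables unchanged. The first integral measures the part of the shift that this translation fails to hide. The second measures the trace it leaves in the spacings.

### 3.2 The Statistic

The statistic rebuilds both samples and then applies generalized least squares to quantile differences. For complete data, the latter step goes back to Parzen (1979) and Hsieh (1995).

*Step 1: rates.* Divide the columns over each arc into blocks of between $L$ and $2L$ columns, where $L=\lceil N^{2/3}\rceil$. In each block, let $-1/\hat r_2$ be the average of the positive values of $D_{c,3}-D_{c,2}$. Let $1/\hat r_i-1/\hat r_2$ be the block average of $D_{c,i}-D_{c,2}$.

*Step 2: reconstruction.* On each arc, translate the middle column so that its second entry is zero. Proceed in both directions by
$$\widehat{\mathbf W}_{c+1}-\widehat{\mathbf W}_c=N^{-1}\{\mathbf D_c+\zeta(\mathbf D_c,\hat{\mathbf r})\mathbf 1\}.$$
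This gives table-based values $\widehat Y_{(s)}$ and $\widehat X_{(k)}$.

*Step 3: moments.* Let $\mathcal A^K$ consist of the points of $\mathcal A$ at distance at least $1/K$ from the ends. Put
$$\mathcal U_K=\{u\in2^{-K}\mathbb Z\cap(0,1):x(u),y(u)\in\mathcal A^K\}.$$
Define vectors $\mathbf d$ and $\mathbf z$, indexed by $\mathcal U_K$, by
$$d_u=\widehat Y_{(\lceil nu\rceil)}-\widehat X_{(\lceil mu\rceil)},\qquad z_u=1\{y(u)\in\mathcal A_1\}-1\{x(u)\in\mathcal A_1\}.$$
Let $\Omega$ be the covariance matrix of
$$\frac{\mathbb B(u)}{\sqrt\gamma\,g(u)}+\mathbb G\{y(u)\}-\mathbb G\{x(u)\},\qquad u\in\mathcal U_K. \tag{6}$$
Here $\mathbb B$ is a Brownian bridge. The centered Gaussian process $\mathbb G$ is independent of $\mathbb B$, vanishes at the midpoint of each arc, and has independent increments with variance $da/J(a)$.

Estimate $g$ and $J$ from the block rates to obtain $\widehat\Omega$, and set
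$$\widetilde G^2_{\Delta_0}=N\min_\beta\,(\mathbf d-\Delta_0\mathbf 1-\beta\mathbf z)^T\widehat\Omega^{-1}(\mathbf d-\Delta_0\mathbf 1-\beta\mathbf z). \tag{7}$$
The parameter $\beta$ absorbs the unknown offset between the two arcs. Let $\widetilde\Delta_K$ minimize (7).

*Step 4: choice of $K$.* Let $M_N\to\infty$ slowly. The proof supplies a suitable sequence depending only on the sample sizes. Take the largest $K\le M_N$ such that every block meeting $\mathcal A^{2K}$ has average range $\max_iD_{c,i}-\min_iD_{c,i}$ at most $\sqrt{M_N}$. Call it $\widehat K$, use it in (7), and put $\widetilde\Delta=\widetilde\Delta_{\widehat K}$.

If a required quantity is undefined, any convention may be used; this has probability tending to zero. Since (7) is quadratic in $\Delta_0$, its confidence sets are intervals.

### 3.3 Efficiency

With balanced samples, the limiting efficiencies relative to the raw data are as follows.

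| Distribution | GMM: $I_{\rm gmm}/I$ | New statistic: $I_{\rm tab}/I$ |
|---|---|---|
| Normal | 0.86 | 1 |
| Cauchy | $8/\pi^2\approx0.81$ | 1 |
| Logistic | $15/16\approx0.94$ | 1 |

The gain is unbounded over symmetric densities. Adding to $g$ a small, rapid, symmetric oscillation that vanishes at the quartiles makes $I$ large and leaves $I_{\rm gmm}$ unchanged.

The tables can lose information. Take the Gumbel distribution, for which $g(u)=-u\log u$, and let $n=m$ be even. With $t(a)=-\frac\epsilon2\sin8\pi a$, the derivative at $\epsilon=0$ of the functional in (5) is
$$-2\int_0^1\log u\,\sin(4\pi u)\,du>0,$$
so $I_{\rm tab}<I$. If $n=m$ is odd, we are in the linked case and $I_{\rm tab}=I$. Thus the bound can depend on the parity of the sample size.

## 4. SUMMARY: HOW MUCH IS IN THE TABLES?

GMM makes efficient use of three moment conditions, but the family of tables usually contains more, and (5) says exactly how much. The conclusions here are asymptotic. The new statistic uses spacings, which are affected by rounding, and we make no claim about its behavior in moderate samples. In particular, nothing here weakens SGKR's warning that estimated weights may need very large samples.

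## APPENDIX: ATTAINMENT AND OPTIMALITY UNDER LOCAL ALTERNATIVES

For $h\in C^1[0,1]$ with $\int h=0$, and real $\delta$, let $P_{N,h,\delta}$ be the law of the data with density $f\{1+\delta N^{-1/2}h(F)\}$ and shift $\Delta+\delta N^{-1/2}$.

The first theorem is quoted for comparison. In it, $G^2_{\Delta_0}$ is the GMM criterion: the quadratic form in the treated counts at $\Delta_0$, standardized by their hypergeometric mean and covariance.

THEOREM A.1 (SGKR, Theorem A.2 and equation (9)). *If $F$ has finite Fisher information, then $G^2_\Delta-\min_{\Delta_0}G^2_{\Delta_0}$ differs by $o_P(1)$ from the square of the standardized best group rank statistic. Under $P_{N,0,\delta}$ its limit is chi-square on one degree of freedom with noncentrality $\delta^2\gamma I_{\rm gmm}$.*

THEOREM A.2. *Assume the conditions of Section 2.*

(i) *There is a sequence $M_N$, not depending on $F$, such that under every $P_{N,h,\delta}$,*
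$$\sqrt N(\widetilde\Delta-\Delta)-\delta\xrightarrow{D}N\Big(0,\frac1{\gamma I_{\rm tab}}\Big),$$
$$\widetilde G^2_\Delta-\widetilde G^2_{\widetilde\Delta}-N\gamma I_{\rm tab}(\widetilde\Delta-\Delta)^2\xrightarrow{P}0 .$$
*So $\widetilde G^2_\Delta-\widetilde G^2_{\widetilde\Delta}$ is asymptotically chi-square on one degree of freedom with noncentrality $\delta^2\gamma I_{\rm tab}$.*

(ii) *Let $Z_N$ be table-based and regular, meaning that for some constant $\mu$, $Z_N-\mu\delta$ has the same limit law under every $P_{N,h,\delta}$. That law has variance at least $\mu^2/(\gamma I_{\rm tab})$.*

(iii) *We have $I_{\rm gmm}\le I_{\rm tab}\le I$. The first inequality is an equality if and only if $g$ agrees, at all $u$ with $x(u)\in\mathcal A$, with its linear interpolant at $0,\frac14,\frac12,\frac34,1$. For $1/4\le\lambda\le1/2$, this happens if and only if $I_{\rm gmm}=I$. If $\lambda=1/2$, then $I_{\rm tab}=I$ for every symmetric $F$, and in the linked case for every $F$.*

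In (ii), an estimator corresponds to $\mu=1$. A standardized test statistic corresponds to limiting variance $1$. Four lemmas precede the proof.

LEMMA A.1. *In the exponential model of Section 2.3, let $r_+$ and $r_-$ be the sums of $|r_i|$ over the positive and the negative rates.*

(a) $0<r_+^2+r_-^2-|\mathbf r|^2\le J\le C|\mathbf r|^2$.

(b) $E\zeta=E(\zeta D_i)=E(\partial\zeta/\partial r_i)=E(D_i\,\partial\zeta/\partial D_i)=0$, *and* $E\zeta^2=1/J$.

(c) *For each $\epsilon>0$ there is a smooth function $\kappa\ge0$, compactly supported in the open orthant of $\mathbf D$, with*
$$E\kappa=1,\qquad E\,\partial_i\kappa=r_i,\qquad E\Big(\sum_i\partial_i\kappa\Big)^2\le J+|\mathbf r|^2+\epsilon .$$
*Part (c) also holds for a single spacing, with $J=0$.*

PROOF. (a) The variables $D^+$ and $-D^-$ are independent exponentials with rates $r_+$ and $r_-$. Both $D^+-D^-$ and $D_1-D^+$ are functions of the differences. The best linear predictor of $D^+$ from $D^+-D^-$ has mean squared error $1/(r_+^2+r_-^2)$, which bounds $v$ from above. The resulting lower bound on $J$ is positive because at least two rates share a sign.

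Given the differences, $D_1$ has density proportional to $\exp(-\rho w)$ on an interval of length $D^+-D^-$. With probability at least $\exp(-1)$, this length exceeds $1/(r_++r_-)$. The conditional density is then at most $C(r_++r_-)$, since $|\rho|\le r_++r_-$. Hence $1/v\le C|\mathbf r|^2$.

(b) We have $Ee=0$, $E(eD_i)=v$ and $\operatorname{var}D_i=r_i^{-2}$. Substitution in (4) gives $E\zeta=E(\zeta D_i)=0$ and $E\zeta^2=1/J$. The score for $r_i$ is linear in $D_i$, so differentiating $E\zeta=0$ gives $E(\partial\zeta/\partial r_i)=0$. Integration by parts gives $E(D_i\,\partial\zeta/\partial D_i)=E\{\zeta(r_iD_i-1)\}=0$.

(c) We use the kernel of Stein (1986). On each line parallel to $\mathbf 1$, let $p\propto\exp(-\rho w)$ be the conditional density. Let $\kappa_0$ solve $(\kappa_0p)'=-ep/v$ and vanish at the finite endpoints. Then $\kappa_0\ge0$, and integration by parts gives $E\kappa_0=1$. Since $\int(\kappa_0^2p)'=0$,
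$$E(\kappa_0')^2=E(\kappa_0'-\rho\kappa_0)^2=1/v=J+|\mathbf r|^2.$$
For a single spacing, $\kappa_0=rD$.

The function $\kappa_0$ vanishes on the boundary of the orthant and is locally Lipschitz, with polynomial bounds. Truncating, mollifying and normalizing it gives $\kappa$. Finally, $E\,\partial_i\kappa=r_iE\kappa$ by integration by parts. $\square$

Let $\mathcal F(K,M)$ be the class of $F$ with $I\le M$ and with $g\ge1/M$ at all levels over $\mathcal A^{2K}$.

LEMMA A.2. *Fix $K$. For some random scalar $\beta_N$,*
$$\sqrt N(\mathbf d-\Delta\mathbf 1-\beta_N\mathbf z)\xrightarrow{D}N(0,\Omega),\qquad\widehat\Omega\xrightarrow{P}\Omega .$$
*For each $M$, the convergence is uniform over $\mathcal F(K,M)$.*

PROOF. By equivariance take $\Delta=0$. Write $U\prec w$ if $|U|\le w(\log N)^C$ outside an event whose probability decays faster than every power of $N$. All constants below are uniform over $\mathcal F(K,M)$.

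Represent $F(Y_{(s)})=\Gamma_s/\Gamma_{n+1}$, where the $\Gamma_s$ are partial sums of standard exponentials. Represent the $X$'s in the same way, independently. Then $F(Y_{(s)})-s/n\prec N^{-1/2}$ and $\Gamma_{n+1}/n-1\prec N^{-1/2}$. By the mean value theorem,
$$N(Y_{(s+1)}-Y_{(s)})=\frac{N(\Gamma_{s+1}-\Gamma_s)}{\Gamma_{n+1}\,g(u_s^*)},\qquad F(Y_{(s)})\le u_s^*\le F(Y_{(s+1)}). \tag{8}$$

Consider a block within $o(1)$ of $\mathcal A^K$. Let $\mathbf r$ be the rates at its first column, computed with $n/N$ in place of $\lambda$. Dividing the exponential increments by these rates gives independent vectors $\mathbf D^0_c$ that follow the exponential model exactly.

Put $\omega=L^{-1/2}+\int|\varphi|$, where the integral is over the levels of this block and its two neighbors. By the Cauchy–Schwarz inequality,
$$\sum_{\rm blocks}\omega^2\le CN^{-1/3}. \tag{9}$$
By (8), $D_{c,i}=D^0_{c,i}(1+\theta_{c,i})$. Because $u^*_s$ is monotone in $s$, both the maximum and the total variation of $\theta_{c,i}$ over the block are $\prec\omega$.

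Call $c$ exceptional if the entries of $\mathbf D_c$ and $\mathbf D_c^0$ are ordered differently. This requires two entries of $\mathbf D^0_c$ to differ by $\prec\omega$, so the block has $\prec L\omega$ exceptional columns. Given that it is positive, $D^0_{c,3}-D^0_{c,2}$ is exponential with mean $-1/r_2$. Bernstein's inequality now gives $\hat{\mathbf r}-\mathbf r\prec\omega$, and hence $\widehat\Omega-\Omega\to0$ in probability.

By (2), $\zeta$ is continuous. It is smooth on each cone with a fixed ordering of entries, and its first two derivatives there grow at most polynomially in $|\mathbf D|$. Therefore
$$\zeta(\mathbf D_c,\hat{\mathbf r})-\zeta(\mathbf D_c^0,\mathbf r)=\sum_i\frac{\partial\zeta}{\partial r_i}(\hat r_i-r_i)+\sum_iD^0_{c,i}\frac{\partial\zeta}{\partial D_i}\theta_{c,i}+\text{remainder},$$
with derivatives evaluated at $(\mathbf D_c^0,\mathbf r)$. The remainder is $\prec\omega$ at exceptional columns and $\prec\omega^2$ at the others.

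By Lemma A.1(b), the coefficients of $\hat r_i-r_i$ and $\theta_{c,i}$ are centered. They are independent over $c$, so their partial sums are $\prec\sqrt L$. Summing by parts in the second term, every partial sum of the left side within the block is
$$\prec\sqrt L\,\omega+L\omega^2\le2L\omega^2.$$
By (9), the total over blocks is $\prec N^{1/3}$.

On each arc, the reconstruction error at column $c$ is thus the sum of three terms: a constant, $N^{-1}$ times the signed sum of the $\zeta(\mathbf D^0,\mathbf r)$ from the middle column to $c$, and $o_P(N^{-1/2})$. The constants on the two arcs produce $\beta_N\mathbf z$.

The true sample quantiles are asymptotically linear in the exponential increments, and by Lemma A.1(b) these increments are uncorrelated with $\zeta$. Lyapunov's theorem gives the limit (6).

The functions $g$ in $\mathcal F(K,M)$ are bounded and equicontinuous, and the argument applies along any uniformly convergent sequence of them. This proves uniformity. $\square$

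Define $I_K$ by $\gamma I_K=\min_\beta(\mathbf 1-\beta\mathbf z)^T\Omega^{-1}(\mathbf 1-\beta\mathbf z)$.

LEMMA A.3. *As $K\to\infty$, $I_K$ increases to $I_{\rm tab}$.*

PROOF. If a Gaussian vector with covariance $\Omega$ is a linear image of white noise, then $\mathbf w^T\Omega^{-1}\mathbf w$ is the least squared norm of a preimage of $\mathbf w$. Applied to (6), this gives
$$I_K=\min\Big\{\int_0^1b'^2+\gamma^{-1}\int_{\mathcal A}Jt'^2\Big\}. \tag{10}$$
The minimum is over $b\in H^1[0,1]$ vanishing at $0$ and $1$, and $t$ locally $H^1$ on $\mathcal A$, subject to
$$b(u)=g(u)\,[1+t\{x(u)\}-t\{y(u)\}] \tag{11}$$
for $u\in\mathcal U_K$. The constraints are nested, and admissible pairs satisfy them. So $I_K$ increases and $I_K\le I_{\rm tab}\le I$.

Normalize the minimizers so that $t$ vanishes at the midpoint of one arc. If there is a second arc, the value at its midpoint either is bounded through (11) or enters no constraint and may be set to zero. A subsequence then converges weakly in $H^1$, locally in the case of $t$.

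The limit $(b,t)$ satisfies (11) whenever $x(u),y(u)\in\mathcal A$. By lower semicontinuity, its value in (10) is at most $\lim I_K$. It remains to approximate this value by admissible pairs.

*Case $\lambda<1/4$.* The three $X$ rates are bounded away from zero on $\mathcal A$, and hence so is $J$, by Lemma A.1(a). Thus $t$ extends to $H^1(\mathbb T)$. For $u$ near $0$ or $1$ we have $x(u)\notin\mathcal A$, so an arbitrarily small $H^1$ change makes $b$ vanish there without affecting (11). Then $t_X=b/g-1+t_Y$ is admissible.

*Case $1/4\le\lambda<1/2$.* Put $u_0=1/\{4(1-\lambda)\}$. Then $x(u_0)=0$ and $x(1-u_0)=\lambda$ on $\mathbb T$. The numbers $\lambda u_0$ and $\lambda(1-u_0)$ lie in $(0,1/4)$ and sum to $\lambda$, so neither is an end. By (11), $t\circ x=b/g-1+t\circ y$ is $H^1$ near $u_0$ and near $1-u_0$. Hence $t$ extends to $H^1(\mathbb T)$ and is admissible.

*Case $\lambda=1/2$.* In the linked case $t$ is constant. Otherwise, note that $x=-y$ and that $y(1/2)=0$ is the only end. Equation (11) near $u=1/2$ shows that the odd part $t_o$ of $t$ belongs to $H^1(\mathbb T)$. On $(-\epsilon,\epsilon)$, replace the even part of $t$ by its value at $\epsilon$. The result is admissible and has the same $b$. The value of (10) rises by at most $\gamma^{-1}\int_{-\epsilon}^\epsilon Jt_o'^2$, which tends to zero because $J$ is bounded.

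Thus $I_{\rm tab}\le\lim I_K$, and the pair $(b,t)$ has value exactly $I_{\rm tab}$. $\square$

The score of a reduced experiment is the conditional expectation of the full score; see Le Cam and Yang (1988). We bound it by subtracting from the full score a statistic whose conditional expectation is zero.

Call an admissible pair *simple* if it is linear over the segments of a finite partition of $\mathbb T$ and locally constant over the ends. In the linked case we also require it to be constant over $\mathcal A_2$. Simple pairs give the same infimum in (5). Indeed, linear interpolation and flattening near the ends converge in $H^1$, multiplication by $g$ is continuous on $H^1$, and $J$ is bounded where it is finite.

LEMMA A.4. *Fix a simple pair and $\epsilon>0$. There are statistics $R_N$ with $E(R_N\mid\text{tables})=0$ and the following property. For centered $\psi_X,\psi_Y\in L^2[0,1]$, put*
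$$\Psi_N=\sum_i\psi_X\{F(X_i)\}+\sum_k\psi_Y\{F(Y_k-\Delta)\}.$$
*Then*
$$\limsup\frac{E(\Psi_N-R_N)^2}N\le(1-\lambda)\|\psi_X+(gt_X)'\|_2^2+\lambda\|\psi_Y+(gt_Y)'\|_2^2+\int_{\mathcal A}Jt'^2+\epsilon .$$

PROOF. Take $\Delta=0$ and call the unordered observations $\xi_1,\dots,\xi_N$. We give each one a velocity $V_i$ so that the two terms of every difference (1) move together.

*Construction.* Over a segment in $\mathcal A$, the columns form one *bundle*. Over a segment outside $\mathcal A$, each of the four runs of $X$'s forms its own bundle, with one-entry columns. On such a bundle, $t$ will denote $t_X$ read as a function of position.

Suppose $t$ starts at $t_0$ on a bundle and changes by $\alpha$ across it. If $\alpha=0$, give every entry velocity $t_0$. Otherwise the levels of the bundle lie in a compact subset of $(0,1)$. Choose $\kappa$ from Lemma A.1(c), with tolerance $\epsilon'$, and put
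$$\kappa_c=\frac{\kappa(\mathbf D_c)}{E_{\mathbf r(c/N)}\kappa},\qquad\Sigma=\sum_c\kappa_c,\qquad H_c=\Sigma^{-1}\sum_{c'<c}\kappa_{c'} .$$
After subdividing the segments, the bound of Lemma A.1(c) holds throughout each bundle with tolerance $2\epsilon'$. Give all entries of column $c$ the velocity $t_0+\alpha H_c$.

Finally, multiply all velocities by one smooth cutoff function of the bundle averages of $\kappa_c$. It equals $1$ when all these averages exceed $1/2$, and $0$ when any is below $1/4$. By (8) and Hoeffding's inequality, all the averages exceed $1/2$ except with probability $O(N^{-3})$.

If two adjacent order statistics coincide, their velocities agree, because $\kappa$ vanishes at a zero spacing. So $V$ is a continuous, piecewise smooth function of $\xi$. Each observation enters at most two of the $\kappa_c$, and the components and partial derivatives of $V$ are bounded uniformly in $N$.

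The two terms of each difference (1) have equal velocities. Either they share a column, or they lie near an end or over a linked arc, where the velocity is constant.

Put $\varphi_i=\varphi\{F(\xi_i)\}$ and
$$R_N=\sum_i(\varphi_iV_i-\partial_iV_i).$$
For bounded Lipschitz $\phi$, integration by parts gives
$$E(\phi R_N)=E(V\cdot\nabla\phi). \tag{12}$$
The right side vanishes when $\phi$ is a smooth function of the list (1). Hence $E(R_N\mid\text{tables})=0$.

*Second moment.* For $i\ne j$, integrating by parts in $\xi_i$ and in $\xi_j$ shows that the expected product of the $i$th and $j$th summands of $R_N$ is $E(\partial_jV_i\,\partial_iV_j)$. This holds for smooth $V$, and extends to Lipschitz $V$ by mollification. Therefore
$$ER_N^2=E\sum_i(\varphi_i^2V_i^2-2\varphi_iV_i\,\partial_iV_i)+E\operatorname{tr}\{(\partial V/\partial\xi)^2\}. \tag{13}$$
The Gaussian form of this identity appears in Bellec and Zhang (2021). The event on which the cutoff acts contributes $o(N)$ to the right side, so we ignore it.

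By (8) and the law of large numbers, $\alpha N/\Sigma\to t'$ on each bundle, and the velocities converge uniformly in probability to $t_X$ and $t_Y$. The derivative of the velocity of entry $k$ of column $c$ with respect to that entry is
$$\frac{\alpha N}\Sigma\{(1-H_c)\,\partial_k\kappa_{c-1}+H_c\,\partial_k\kappa_c\},$$
where $\partial_k$ acts on the $k$th spacing. By Lemma A.1(c), its local averages converge to $t'r_k$. This equals $gt_Y'$ for a $Y$ entry and $gt_X'$ for an $X$ entry.

Approximating $\varphi$ in $L^2$ by continuous functions, the first term of (13), divided by $N$, tends to
$$\lambda\int(\varphi^2t_Y^2-2\varphi t_Ygt_Y')+(1-\lambda)\int(\varphi^2t_X^2-2\varphi t_Xgt_X'). \tag{14}$$

For the trace, factor $\partial V/\partial\xi=(\partial V/\partial\kappa)(\partial\kappa/\partial\xi)$ and reverse the factors. The reversed product is block diagonal by bundles, with $(c,c')$ entry
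$$\frac{\alpha N}{\Sigma}\Big(\sum_k\partial_k\kappa_c\Big)\Big(1\{c=c'\}-\frac{\kappa_c}\Sigma\Big).$$
A bundle thus contributes $(\alpha N/\Sigma)^2\sum_c(\sum_k\partial_k\kappa_c)^2+O(1)$. By Lemma A.1(c), the second term of (13), divided by $N$, has upper limit at most
$$\int_{\mathcal A}Jt'^2+\lambda\int(gt_Y')^2+(1-\lambda)\int(gt_X')^2+\epsilon$$
when $\epsilon'$ is small. Adding (14) and using $\varphi=-g'$,
$$\limsup N^{-1}ER_N^2\le\lambda\|(gt_Y)'\|_2^2+(1-\lambda)\|(gt_X)'\|_2^2+\int_{\mathcal A}Jt'^2+\epsilon .$$

*Cross term.* For smooth $\psi_X$ and $\psi_Y$, (12) gives
$$N^{-1}E(\Psi_NR_N)\to\lambda\int\psi_Y'gt_Y+(1-\lambda)\int\psi_X'gt_X.$$
The limit equals $-\lambda\int\psi_Y(gt_Y)'-(1-\lambda)\int\psi_X(gt_X)'$. In that form it extends to centered $L^2$ functions by the Cauchy–Schwarz inequality. Expanding the square finishes the proof. $\square$

PROOF OF THEOREM A.2. We prove the parts in reverse order.

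(iii) Taking $t=t_X=0$ gives $I_{\rm tab}\le I$. Let $(b,t)$ be the optimal pair from the proof of Lemma A.3. Since $x(j/4)=y(j/4)$, each of the three cases there gives $b(j/4)=g(j/4)$. Among functions with these values, $\int b'^2$ is uniquely minimized by the linear interpolant, with value $I_{\rm gmm}$. So $I_{\rm tab}\ge I_{\rm gmm}$.

Equality forces $b$ to be the interpolant and $t'=0$ on $\mathcal A$. Then $t$ is constant on $\mathcal A$, since either there is a single arc or $t$ is continuous on $\mathbb T$. By (11), $b=g$ wherever $x\in\mathcal A$. Conversely, if the interpolant agrees with $g$ there, it is feasible in (10) with $t=0$, so $I_{\rm tab}\le I_{\rm gmm}$. For $\lambda\ge1/4$ the condition covers all but finitely many levels, and so is equivalent to $I_{\rm gmm}=I$.

Let $\lambda=1/2$. In the linked case $t$ is constant, so $I_{\rm tab}=I$. In either case $t_X-t_Y$ is odd about $1/2$. If $F$ is symmetric, then $g$ is even about $1/2$, so $g'$ is orthogonal to $\{g(t_X-t_Y)\}'$. The functional in (5) is then at least $I$.

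(ii) The model $P_{N,h,\delta}$ is differentiable in quadratic mean, with scores $\psi_X=h$ and $\psi_Y=h+\varphi$. The infimum over $h$ of the first two terms in Lemma A.4 is $\gamma\|\{g(1+t_X-t_Y)\}'\|_2^2$. Given $\epsilon>0$, we can therefore choose a simple pair and $h$ with
$$\limsup N^{-1}E(\Psi_N-R_N)^2\le\gamma I_{\rm tab}+\epsilon .$$

Along a subsequence, $(Z_N,N^{-1/2}\Psi_N)$ converges in law under $\delta=0$ to some $(Z,S)$, with $S$ centered Normal. Let $\phi$ be smooth and bounded, with bounded derivative. Local asymptotic normality and Le Cam's third lemma (van der Vaart, 1998, Theorems 7.2 and 6.6) give
$$E\phi(Z+\mu\delta)=E\{\phi(Z)\exp(\delta S-\delta^2ES^2/2)\}.$$
Differentiate at $\delta=0$ and use $E\{\phi(Z_N)R_N\}=0$:
$$\mu E\phi'(Z)=E\{\phi(Z)S\}=\lim N^{-1/2}E\{\phi(Z_N)(\Psi_N-R_N)\}.$$
Hence $\{\mu E\phi'(Z)\}^2\le(\gamma I_{\rm tab}+\epsilon)E\phi(Z)^2$. If $Z$ has infinite variance there is nothing to prove. Otherwise let $\phi(w)$ run through smooth truncations of $w-EZ$, and then let $\epsilon\to0$.

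(i) By Lemma A.3 and (iii), $I_K>0$ for all $K\ge K_0$. Positivity means that $\mathbf 1$ is not a multiple of $\mathbf z$, so $K_0$ depends only on $\lambda$. Let $\widehat I_K$ be $I_K$ computed from $\widehat\Omega$. At stage $K$,
$$\widetilde G^2_\Delta-\widetilde G^2_{\widetilde\Delta_K}=N\gamma\widehat I_K(\widetilde\Delta_K-\Delta)^2. \tag{15}$$

By Lemma A.2, jointly over $K_0\le k\le K$ and uniformly over $\mathcal F(K,M)$,
$$\big(\sqrt N(\widetilde\Delta_k-\Delta),\ \widehat I_k\big)\xrightarrow{D}(T_k,I_k). \tag{16}$$
Here $T_k$ is the generalized least squares error computed from (6), and its variance is $1/(\gamma I_k)$.

The regressions are nested, so $\operatorname{cov}(T_k,T_l)=\operatorname{var}T_l$ for $k<l$. The Gaussian differences $T_k-T_{k+1}$ are therefore independent, with summable variances. So $T_k$ converges almost surely, and the limit is $N\{0,1/(\gamma I_{\rm tab})\}$.

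Put $\epsilon_N=N^{-1/3}+|n/N-\lambda|$. By a diagonal argument, choose $M_N\to\infty$ so slowly that two conditions hold. First, $M_N\epsilon_N\to0$. Second, the Prokhorov distance in (16), taken in the maximum norm, tends to zero uniformly over $K\le M_N$ and $F\in\mathcal F(K,M_N)$. This choice does not involve $F$.

Now fix $F$. For each fixed $K$, the block averages in Step 4 are uniformly bounded with probability tending to one. Thus $\widehat K\to\infty$ in probability.

With probability tending to one, each row of each block of $L'$ columns spans $F$-probability at least $L'/(2N)$. If the block passes the test in Step 4, that row has length at most $\sqrt{M_N}L'/N$. So $f\ge1/(2\sqrt{M_N})$ somewhere on it. Since $|g(u)-g(u')|\le\sqrt{I|u-u'|}$, for large $N$ we have
$$g\ge\frac1{2\sqrt{M_N}}-C\sqrt{\epsilon_N}\ge\frac1{M_N}$$
at all levels over the block.

Let $K_N^*$ be the largest $K\le M_N$ with $F\in\mathcal F(K,M_N)$. We have shown that $\Pr(\widehat K\le K^*_N)\to1$. Applying (16) up to stage $K_N^*$ gives $\widehat I_{\widehat K}\to I_{\rm tab}$ in probability. For every $\epsilon>0$ it also gives
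$$\limsup_N\Pr\big(\sqrt N|\widetilde\Delta-\widetilde\Delta_K|>2\epsilon\big)\le\Pr\Big(\sup_{k\ge K}|T_k-T_K|>\epsilon\Big). \tag{17}$$
The right side tends to zero as $K\to\infty$. With (15), this proves (i) for $\delta=0$.

Finally consider $P_{N,h,\delta}$. For fixed $K$, the perturbed distributions eventually lie in one class $\mathcal F(K,M)$, and their functions $g$ converge uniformly. By (16) and equivariance, $\sqrt N(\widetilde\Delta_K-\Delta)-\delta$ converges in law to $T_K$. By contiguity, the left side of (17) still tends to zero as $K\to\infty$, and $\widehat I_{\widehat K}$ remains consistent. This proves (i). $\square$
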